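\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\parabegin}[1]{\vspace{3pt}\noindent\textbf{#1}}

\title{The Sample Complexity Gain of Bilinear Scoring Function Search under Norm-Regularized Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\IEEEtitleabstractindextext{
\begin{abstract}
AutoBLM searches for a bilinear scoring function with $K\times K$ blocks, on the premise that different knowledge graphs (KGs) call for different scoring functions. We determine how much training data such a search can save. We study global minimizers of the hinge loss under a blockwise N3 or max-norm penalty, in dimensions large enough to memorize the training set. Up to polylogarithmic factors, the answer is a factor $K$. For almost every zero-free structure matrix we construct a KG that this structure learns from polylogarithmically many examples per entity. Any $e^K$ scoring functions of block size at most $K$, fixed in advance, have nearly trivial test loss on that KG until they see about $K$ examples per entity. Conversely, ComplEx matches the test loss of any structure with about $K$ times as many examples per entity. This converse assumes balanced entity degrees, no more relations than entities, and either no reversed pairs of training triples or a sufficiently asymmetric structure. For N3 it also assumes well-spread sampling. It follows from the lower bound that a search guided only by rounded loss improvements can need exponentially many evaluations. Its proof bounds the correlation of an arbitrary trilinear form with a random table, by encoding embeddings in tensor products and applying matrix concentration.
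\end{abstract}
\begin{IEEEkeywords}
Automated machine learning, Knowledge graph, Sample complexity, Random tensors
\end{IEEEkeywords}}
\maketitle

\section{Introduction}

\IEEEPARstart{A}{knowledge} graph (KG) stores facts as triples $(h,r,t)$ of a head entity, a relation and a tail entity. Missing facts are predicted by learning embeddings and passing them through a scoring function $f(h,r,t)$. Bilinear models such as DistMult, ComplEx, SimplE, Analogy and QuatE differ only in how they multiply chunks of the three embeddings.

Zhang, Yao and Kwok~\cite{autoblm} describe this choice by a $K\times K$ structure matrix, and their AutoBLM algorithms search for the matrix that generalizes best on a given KG. In their experiments, a structure found on one KG performs worse when moved to another. Their theory, however, concerns what a structure can represent. A fully expressive model such as ComplEx already represents every KG, so this theory does not explain why search should help. Two questions remain. \emph{Can a searched scoring function need much less data than every fixed one? If so, how much less?}

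We answer both questions for norm-regularized training. The following statements ignore polylogarithmic factors.
\begin{itemize}[leftmargin=10pt]
\item \emph{Search saves at most a factor $K$} (Theorem~\ref{th:upper}). Suppose that a structure reaches some test loss with at most $\Delta$ examples per entity. Then ComplEx reaches it with $K\Delta$ examples per entity and relation. The bound carries a factor for reversed pairs of triples and, under N3, a factor for uneven sampling.

\item \emph{Search can save a factor $K$ over every fixed design} (Theorem~\ref{th:lower}). Each zero-free structure matrix defines a KG. Almost every such structure learns its own KG from a constant number of examples per entity. Every member of a fixed pool of $e^K$ competitors with block size at most $K$ needs $K$ examples per entity. The competitors may have arbitrary real coefficients.

\item \emph{The gain is hard to find by trial and error} (Corollary~\ref{co:search}). On these KGs, a search that observes only rounded loss improvements fails for $e^K$ evaluations. Optimizing a continuous core together with the embeddings does obtain the gain.
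\end{itemize}

\parabegin{Scope.}
The theorems concern the hinge loss, global minimizers, and dimensions large enough to memorize the training set. The KGs in the lower bound are synthetic, and the separation is asymptotic in $K$. Failure is measured by test loss and by ranking with a margin, rather than by mean reciprocal rank. Section~\ref{ssec:variants} treats small dimensions, classification without a margin, and the $\ell_2$ penalty used in~\cite{autoblm}. For the $\ell_2$ penalty we prove only a gain of $\sqrt K$.

\parabegin{Notations.}
The sets of entities and relations are $\cE$ and $\cR$. Unmarked norms are Euclidean for vectors and spectral for matrices. Let $\Lambda=\log(2+n+|\cE|+|\cR|+K)$, where $n$ is the largest sample size in the statement, if there is one. We write $X\lesssim Y$ if $X\le C\Lambda^CY$ for some absolute constant $C$. A hypothesis $X\gg Y$ means that $X\ge C\Lambda^CY$ for a sufficiently large absolute constant $C$. No hidden factor depends on the embedding dimension.

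\section{Background and Related Works}

\subsection{Bilinear Scoring Functions and Their Search}

AutoSF~\cite{autosf} and AutoBLM~\cite{autoblm} cut each embedding into $K$ chunks. Given a structure matrix $A\in\{0,\pm1,\dots,\pm K\}^{K\times K}$, they use the score
\begin{equation}\label{eq:blm}
f_A(h,r,t)=\sum\nolimits_{i,j}\sign(A_{ij})\,\langle h_i,r_{|A_{ij}|},t_j\rangle ,
\end{equation}
where the bracket is the triple product. Tran and Takasu~\cite{mei} learn real coefficients in a similar block format. Wang, Gemulla and Li~\cite{wang} compare bilinear models by the rankings they can represent. Such comparisons do not determine which model is selected by training.

\subsection{Regularization and Generalization}

Lacroix et al.~\cite{lacroix} brought nuclear $p$-norm penalties to KG completion. The case $p=3$, called N3, is commonly used with ComplEx~\cite{complex}. The case $p=\infty$ is related to max-norm completion of matrices~\cite{srebro} and tensors~\cite{ghad}. Lee, Hwang and Whang~\cite{lee} prove PAC-Bayesian generalization bounds for a broad family of KG models. These upper bounds cannot show that one scoring function needs more data than another, and we know of no earlier result that does so for the search space~\eqref{eq:blm}.

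Our lower bound follows two general ideas. Random labelings admit no large-margin embedding~\cite{bendavid}, and the regularizer can determine sample complexity~\cite{wei}.

\subsection{Random Tensors}

Spectral norms of sparse or randomly signed tensors are well studied~\cite{boed,lucca,prochno}. Our Lemma~\ref{lm:norm} is a crude estimate of this known kind. The main difficulty here is different: the random table is tested against \emph{vector-valued} embeddings through an arbitrary trilinear form. General bounds for random tensor series~\cite{bandeira,adenali} involve Frobenius norms, which are polynomially too large for this purpose.

We separate light and heavy entries as in~\cite{fks}. To count heavy entries, we adapt the ideas of quantum fingerprinting~\cite{buhrman} and of the Kerenidis--de Wolf bound for locally decodable codes~\cite{kdw}. The resulting proof uses only real linear algebra and Tropp's matrix inequalities~\cite{tropp}. The random-sign argument behind Proposition~\ref{pr:complex} resembles arguments for three-player XOR games~\cite{briet}.

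\section{How Much Search Can Gain}

\subsection{A Unified View of Training}

Collect the $l$-th coordinates of the $K$ chunks of an embedding $e$ into a vector $e^l\in\R^K$. Then~\eqref{eq:blm} becomes a sum of copies of one small trilinear form.

\begin{definition}[Core and model]
A \emph{core} of size $K$ is a nonzero trilinear form $S$ on $(\R^K)^3$. Its norm $\|S\|$ is the maximum of $|S(u,v,w)|$ over unit vectors. A \emph{model} with $m$ \emph{components}, and dimension $mK$, assigns vectors $e^l,r^l\in\R^K$ to all entities and relations. Its score is
\[
f(h,r,t)=\sum\nolimits_{l=1}^m S(h^l,r^l,t^l).
\]
For $p\in[3,\infty]$, its penalty is
\[
\Omega_p=\sum_{l=1}^m\Big[\Big(\operatorname*{avg}_{e\in\cE}\|e^l\|^p\Big)^{3/p}
+\Big(\operatorname*{avg}_{r\in\cR}\|r^l\|^p\Big)^{3/p}\Big],
\]
with the usual maxima for $p=\infty$. Its \emph{normalized penalty} is $\nu_p=\|S\|\,\Omega_p$.
\end{definition}

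The structure $A$ has the core
\[
S_A(u,v,w)=\sum\nolimits_{A_{ij}\ne0}\sign(A_{ij})\,u_iv_{|A_{ij}|}w_j .
\]
ComplEx has the core $\mathrm{Re}(uv\bar w)$ on $\mathbb C=\R^2$. For it, $\Omega_3$ is the unweighted N3 penalty up to normalization. Smaller cores can be padded with zeros.

We always have $\nu_3\le\nu_p\le\nu_\infty$. Multiplying all embeddings by $c>0$ multiplies both $f$ and $\nu_p$ by $c^3$. We fix $p\in[3,\infty]$ throughout.

\begin{definition}[Training]
An example is a triple with the label $y=1$ if it is a fact and $y=-1$ otherwise. For a distribution $\cD$ of examples, the test loss is $L(f)=\E_{\cD}(1-yf)_+$. The average of the same loss over a training set is $\hat L(f)$. Given $S$, $m$ and $\lambda>0$, a \emph{trained model} is any global minimizer of $\hat L+\lambda\Omega_p$. The \emph{degree} of a training set is the largest number of its examples that contain one entity.
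\end{definition}

Minimizers exist because the objective is continuous and coercive. The zero model has loss $1$. Samples from $\cD$ are always drawn independently.

\begin{definition}[Spread and reversal factor]
The distribution $\cD$ is \emph{$\mu$-spread} if each of its marginals on $(h,r)$, $(r,t)$ and $(h,t)$ is pointwise at most $\mu$ times the uniform distribution.

The \emph{reversal factor} of a core on a training set is $\theta=1$ if the set never contains both $(h,r,t)$ and $(t,r,h)$. This condition also excludes $h=t$. Otherwise it is
\[
\theta=\theta(S)=\frac{\|S\|}{\max\big(|S(u,v,w)|-|S(w,v,u)|\big)}\in[1,\infty],
\]
where the maximum is over unit vectors.
\end{definition}

ComplEx, SimplE, Analogy and QuatE all have $\theta(S)=1$. In the rest of this section we assume that \emph{either $\cD$ is $\mu$-spread, or $p=\infty$}. In the second case $\cD$ is arbitrary and we put $\mu=1$.

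\subsection{Three Properties of Bilinear Models}

The normalized penalty controls generalization for all cores at once. When there are few relations, the block size has no cost.

\begin{prop}\label{pr:gen}
Let $Q=|\cE|+K^2|\cR|$ and draw $n\ge Q$ examples. Then
\[
\E\sup|L(f)-\hat L(f)|\lesssim B\sqrt{\mu Q/n}.
\]
The supremum is over all cores of size $K$, all dimensions and all models with $\nu_p\le B$. The hinge loss may be replaced by any $1$-Lipschitz function of $yf$.
\end{prop}

A trained model never pays a larger penalty than it would pay to memorize its training set.

\begin{prop}\label{pr:memo}
If the training set has degree at most $\Delta$ and $m\gg\theta^2\Delta$, then every trained model satisfies $\nu_p\lesssim\theta\sqrt\Delta$, for every $\lambda>0$.
\end{prop}

Finally, ComplEx can imitate any core at a limited cost.

\begin{prop}\label{pr:complex}
Consider a model with a core of size $K$ and $\nu_p\le B$. There is a ComplEx model with the same scores, at most $|\cE|^2|\cR|+1$ components, and $\nu_p\lesssim\sqrt K\,B$.
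\end{prop}

The proofs are in Appendices~\ref{app:gen} and~\ref{app:memo}.

\subsection{An Upper Bound on the Gain}

\begin{theorem}\label{th:upper}
Assume that $\cD$ is $\mu$-spread, or that $p=\infty$ and $\mu=1$. Let $f$ be trained on a set of degree at most $\Delta$, with any core of size $K$, any $\lambda>0$ and $m\gg\theta^2\Delta$. Let $0<\epsilon<1$. Train ComplEx, with at least $|\cE|^2|\cR|+1$ components and a suitable penalty weight, on
\[
n'\gg \mu\,\theta^2K\Delta\,(|\cE|+|\cR|)/\epsilon^4
\]
fresh examples. Its expected test loss is at most $L(f)+2\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The core of $f$ may have been chosen by any search procedure. Suppose that $f$ was trained on $n$ examples with $\Delta\lesssim n/|\cE|$, that $|\cR|\le|\cE|$, and that $\mu,\theta\lesssim1$. Then ComplEx needs only $n'\lesssim Kn/\epsilon^4$ examples.

\section{Knowledge Graphs That Require Search}

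\subsection{Table Graphs}

A structure matrix can also be read as a table that tells which relation joins two types of entities.

\begin{definition}[Table graph]
Let $K\ge2$, let $A\in\{\pm1,\dots,\pm K\}^{K\times K}$, and let $N$ be a multiple of $K$. The KG $G_A$ has the $2K$ relations $\pm1,\dots,\pm K$. Its entities are $N$ heads and $N$ other entities, the tails. Heads and tails are each divided into $K$ types of equal size. A head of type $i$ and a tail of type $j$ form a fact with the relation $A_{ij}$, and a \emph{non-fact} with each other relation.

The distribution $\cD_A$ returns a uniform fact with probability $1/2$, and a uniform non-fact otherwise.
\end{definition}

The types are hidden from the learner. To measure ranking quality, draw a uniform fact $(h,r,t)$ and an independent uniform tail $t'$, and put
\[
\AUC_\gamma(f)=\Pr\big[f(h,r,t)\ge f(h,r,t')+\gamma\big].
\]

\subsection{Separation from Every Fixed Scoring Function}

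\begin{theorem}\label{th:lower}
Let $N\ge K^3$, $1\le\Delta\le K$ and $0<\gamma\le1$. Fix a pool $\cP$ of at most $e^K$ cores of size at most $K$. Draw $A$ uniformly from $\{\pm1,\dots,\pm K\}^{K\times K}$. With probability at least $1-1/\log N$, both of the following hold for $\cD_A$.
\begin{enumerate}[label=(\roman*),leftmargin=18pt]
\item Let $0<\epsilon<1$. A model with core $S_A$, trained with $m\ge2$ and $\lambda=\epsilon/11$ on $n\gg N/\epsilon^4$ random examples, satisfies
\[
\E L\le2\epsilon,\qquad \E[1-\AUC_1]\lesssim\epsilon+1/K .
\]
\item Take any core in $\cP$, any $\lambda>0$, any $m\gg\Delta$, and any training set of facts and non-facts with degree at most $\Delta$. Every trained model satisfies
\[
1-L\lesssim\sqrt{\Delta/K},\qquad \AUC_\gamma-\tfrac12\lesssim\gamma^{-1}\sqrt{\Delta/K}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. A sample of size $n$ from $\cD_A$ has degree $\lesssim1+n/N$ with high probability. Take $N=K^3$ and fix $\epsilon$ and $\gamma$. Then $A$ succeeds with $N\log^{O(1)}K$ examples, while the entire pool still fails with $NK/\log^{O(1)}K$ examples. These graphs also have $\mu\lesssim1$ and $\theta=1$. Thus Theorems~\ref{th:upper} and~\ref{th:lower} match up to polylogarithmic factors.

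For two independent random structures, apply the theorem to each with the other as the pool. Each learns its own KG and fails on the other's. The dependence on the KG observed in~\cite{autoblm} can therefore be as large as the difference between nearly perfect and nearly trivial test loss.

Part (ii) combines Proposition~\ref{pr:memo} with the following result. It says that a fixed core must pay a penalty of about $\sqrt K$ before its scores distinguish facts from non-facts. When $\Delta$ is much smaller than $K$, memorization is cheaper.

\begin{prop}\label{pr:key}
Let $\cP$ and $A$ be as in Theorem~\ref{th:lower}. Fix $B>0$ and a $1$-Lipschitz function $\phi$. Put
\begin{align*}
D_1(f)&=\E_{\mathrm{fact}}\,\phi(f)-\E_{\mathrm{non\text{-}fact}}\,\phi(f),\\
D_2(f)&=\E\,\phi\big(f(h,r,t)-f(h,r,t')\big).
\end{align*}
In $D_2$ the function $\phi$ is required to be odd, and the triples are drawn as for $\AUC$. Then, for $k=1,2$,
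\[
\E_A\sup D_k(f)\lesssim B/\sqrt K .
\]
The supremum is over all models of any dimension that have a core in $\cP$ and $\nu_3\le B$.
\end{prop}

The proof is in Appendix~\ref{app:key}. A direct union bound is too weak, because one component already has about as many parameters as $A$ has entries. We instead encode each embedding vector by about $\sqrt K$ tensor factors. Large scores can still be detected from this encoding, and the logarithm of its dimension is small enough for matrix concentration.

\subsection{Consequences for Search Algorithms}

\begin{corollary}\label{co:search}
In the setting of Theorem~\ref{th:lower}, each of the following holds with probability at least $1-1/\log N$.
\begin{enumerate}[label=(\alph*),leftmargin=18pt]
\item Let $\eta\gg\sqrt{\Delta/K}$. A randomized algorithm adaptively proposes at most $e^K$ cores of size at most $K$, each trained as in (ii). Its only information about the KG is the number $\lfloor(1-L)_+/\eta\rfloor$ for each proposal. Then every proposal has $L>1-\eta$.
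\item Fix $k\le K$. The bounds in (ii), multiplied by $\sqrt k$, hold simultaneously for all cores of size $k$, including cores chosen after seeing $A$.
\item Minimize the training objective jointly over the embeddings and all trilinear forms of size $K$ with $\|S\|\le1$. Then the bounds in (i) hold, for a suitable $\lambda$ that does not depend on $A$.
\end{enumerate}
\end{corollary}

Part (a) covers progressive, evolutionary and Bayesian search when they use this feedback. Part (b) shows that a search over much smaller blocks cannot obtain the gain. Part (c) concerns sample size only and does not give an efficient algorithm.

\subsection{Varying the Training Setup}\label{ssec:variants}

\begin{prop}\label{pr:var}
Let $N,\gamma,\cP,A$ be as in Theorem~\ref{th:lower}. For fixed values of its parameters, each of the following holds with probability at least $1-1/\log N$.
\begin{enumerate}[label=(\alph*),leftmargin=18pt]
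\item \emph{Small dimension.} Every model of dimension at most $d$ with a core in $\cP$ satisfies
\[
\Pr[f(h,r,t)>f(h,r,t')]-\tfrac12\lesssim\sqrt{d/K}.
\]
\item \emph{Classification without a margin.} Draw $n\ge4N$ examples, choosing a fact with probability $\pi\in(0,1/2]$, and put $\Delta=1+\pi n/N$. Here the probability is also over the sample. Every model trained with a core in $\cP$ and $m\gg\Delta$ satisfies
\[
\Pr\nolimits_{\mathrm{fact}}[f\ge0]\lesssim\hat L(f)+\sqrt{\pi+N/n}+\sqrt{\Delta/K}.
\]
The model of Theorem~\ref{th:lower}(i), trained on this distribution, misclassifies an expected fraction at most $2\epsilon/\pi$ of the facts and of the non-facts.
\item \emph{The $\ell_2$ penalty.} Replace $\Omega_p$ by $\Omega_{\mathrm{wd}}=\operatorname{avg}_e\|e\|^2+\operatorname{avg}_r\|r\|^2$, and let $0<\epsilon<1$. The core $S_A$, trained with $m\ge2$, $\lambda=\epsilon$ and $n\gg N/\epsilon^5$, has $\E[1-\AUC_1]\lesssim\epsilon+1/K$. Models trained as in Theorem~\ref{th:lower}(ii) have
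\[
\AUC_\gamma-\tfrac12\lesssim\epsilon+\Delta/(\gamma\epsilon^{3/2}\sqrt K).
\]
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:var}. Part (a) extends the ranking bound of Theorem~\ref{th:lower}(ii) to every dimension when the core has bounded size. This covers the five models named in the introduction. Part (b) shows that, with enough negative sampling, a competitor that fits its training set rejects nearly all facts.

\section{Conclusion}

For the training procedure studied here, and under the hypotheses of Theorem~\ref{th:upper}, the largest saving in data from searching $K\times K$ structures is a factor $K$, up to polylogarithmic terms. This saving is attained against every fixed pool of $e^K$ scoring functions with block size at most $K$. It arises from the penalty that a structure pays for the regularities of a KG, compared with the penalty it pays for memorization. The exact gain under the $\ell_2$ penalty remains open, as does the corresponding question for the multi-class log-loss and mean reciprocal rank.

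\appendices
\section{Proofs}

We use the following standard tools. The letter $\sigma$ denotes independent uniform signs.

\begin{enumerate}[label=(T\arabic*),leftmargin=24pt]
\item Symmetrization, contraction for Lipschitz functions, and the bounded differences inequality~\cite{blm}.

\item Suppose that each of $X_1,\dots,X_J$ is a sum of independent centered variables bounded by $\tau$, with total variance at most $v$. Then
\[
\E\max_j|X_j|\le C\big(\sqrt{v\log 2J}+\tau\log 2J\big).
\]
If instead each $X_j$ is binomial, then $\E\max_jX_j\le2\max_j\E X_j+\log J$~\cite{blm}.

\item A polynomial $P$ of degree at most two in independent uniform signs satisfies $\|P\|_{L^\ell}\le\ell\|P\|_{L^2}$ for $\ell\ge2$~\cite{odonnell}. Hence, if $e^{O(\Lambda)}$ such polynomials have $L^2$ norm at most $1$, their largest absolute value has $L^\ell$ norm $\lesssim1$ for $\ell=O(\Lambda)$.

\item Let $B_k$ be fixed $D\times D$ matrices such that $\sum B_kB_k^\top$ and $\sum B_k^\top B_k$ have norm at most $v$. Then $\E\|\sum\sigma_kB_k\|\le\sqrt{2v\log2D}$~\cite[Thm.~4.1.1]{tropp}.

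\item Independent random symmetric matrices $X_k$ satisfy
$\E\operatorname{tr}\exp\sum X_k\le\operatorname{tr}\exp\sum\log\E e^{X_k}$~\cite[Lem.~3.5.1]{tropp}.
\end{enumerate}

\subsection{Proposition~\ref{pr:gen}}\label{app:gen}

\subsubsection{Auxiliary Lemma}

We call heads, relations and tails the three \emph{modes}. An \emph{atom} is a function $g(h,r,t)=S(X_h,Z_r,X'_t)$ with $\|S\|\le1$ and all vectors in the unit ball. It has \emph{densities} $(\rho_1,\rho_2,\rho_3)$ if its three families of vectors are supported on at most these fractions of their index sets.

\begin{lemma}\label{lm:flat}
A model with $\nu_3\le B$ is a nonnegative combination, of total weight $\lesssim B$, of functions $(\rho_1\rho_2\rho_3)^{-1/3}g$. Here $g$ is an atom with core $S/\|S\|$, and each of its densities has the form $2^j/|I|\le1$, where $I$ is the index set. If $\nu_\infty\le B$, all densities can be taken to be $1$.
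\end{lemma}

\begin{proof}
Suppose that $\operatorname{avg}_{i\in I}\|X_i\|^3\le1$. Sort the vectors by decreasing norm, and group the positions in $[2^j,2^{j+1})$. With $\rho=2^j/|I|$, this group has density at most $\rho$ and norms at most $\rho^{-1/3}$. Normalize each component and split its three modes in this way. This produces $O(\Lambda^3)$ terms per component. The inequality $x^2z\le x^3+z^3$ for $x,z\ge0$ bounds their weights. For $p=\infty$, normalization alone suffices.
\end{proof}

\subsubsection{Proof of Proposition~\ref{pr:gen}}

Let $s_1,\dots,s_n$ be the training triples. Fix three densities, ordered as $\rho_1\le\rho_2\le\rho_3$, so that $\sqrt{\rho_1\rho_2}\le(\rho_1\rho_2\rho_3)^{1/3}$. By (T1) and Lemma~\ref{lm:flat}, it suffices to show that
\begin{equation}\label{eq:atomgen}
\E\sup_g\Big|\sum\nolimits_k\sigma_kg(s_k)\Big|\lesssim\sqrt{\mu\rho_1\rho_2nQ}
\end{equation}
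for atoms with these densities. A \emph{box} is a product of three subsets with at most these densities. Let $M\ge1$ be the largest number of training examples in a box. We first prove that, given the sample,
\begin{equation}\label{eq:cond}
\E_\sigma\sup_g\Big|\sum\nolimits_k\sigma_kg(s_k)\Big|\lesssim\min\big(M,\sqrt{MQ}\big).
\end{equation}

The bound $M$ follows from $|g|\le1$. For the other bound, fix a box and the matrices $S_r=S(\cdot,Z_r,\cdot)$, which have norm at most $1$. Let $w_h$ be $M/|\cE|$ plus the number of examples in the box with head $h$. Define $w'_t$ likewise for tails. Each family of weights sums to at most $2M$.

For $s_k=(h,r,t)$ in the box, let $B_k$ be the block matrix whose only nonzero block is $S_r/\sqrt{w_hw'_t}$, in position $(h,t)$. The supremum over $X$ and $X'$ is at most $2M\|\sum\sigma_kB_k\|$. Both $\sum B_kB_k^\top$ and $\sum B_k^\top B_k$ are block diagonal, with norm at most $|\cE|/M$. By (T4), this supremum has mean $\lesssim\sqrt{M|\cE|}$. By bounded differences, it is sub-Gaussian about its mean with variance parameter $M$.

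There are at most $2^{2|\cE|+|\cR|}$ boxes. The families $(S_r)$ have a $1/n$-net in spectral norm of size at most $(3n)^{K^2|\cR|}$, and passing to this net changes the sum by at most $1$. Taking the maximum over these choices proves~\eqref{eq:cond}.

For $p=\infty$, inequality~\eqref{eq:atomgen} now follows from $M=n$. Suppose instead that $\cD$ is $\mu$-spread. Apply (T2) to the subsets of the two sparsest modes, and then to those of the sparsest mode alone. This gives
\[
\E M\lesssim\mu\rho_1\rho_2n+\rho_2Q,\qquad \E M\lesssim\mu\rho_1n+\rho_1Q\lesssim\mu\rho_1n .
\]
If $\mu\rho_1n\ge Q$, then $\sqrt{Q\,\E M}\lesssim\sqrt{\mu\rho_1\rho_2nQ}$. Otherwise $\E M\lesssim\min(\rho_2Q,\mu\rho_1n)\le\sqrt{\mu\rho_1\rho_2nQ}$. In both cases~\eqref{eq:cond} and Jensen's inequality give~\eqref{eq:atomgen}. \qed

\subsection{Propositions~\ref{pr:memo} and~\ref{pr:complex}}\label{app:memo}

Rescaling a core only rescales the embeddings and $\lambda$, so we assume $\|S\|=1$ here.

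\subsubsection{Auxiliary Lemma}

\begin{lemma}\label{lm:memo}
Let $Y:\cE\times\cR\times\cE\to[-1,1]$, and suppose that each entity occurs in at most $\Delta$ triples with $Y\ne0$. There is a model with $\lesssim\theta^2\Delta$ components and $\nu_\infty\lesssim\theta\sqrt\Delta$ such that $|f-Y|\le1/4$,
\begin{enumerate}[label=(\alph*)]
\item with $\theta=1$, on all $(h,r,t)$ such that $Y_{trh}=0$;
\item with $\theta=\theta(S)<\infty$, on all triples.
\end{enumerate}
In case (a), the model also has $\Omega_{\mathrm{wd}}\lesssim\Delta^{2/3}$.
\end{lemma}

\begin{proof}
For unit vectors $u,v,w$, put $s=S(u,v,w)$ and $s'=S(w,v,u)$. In case (a), choose them so that $s=1$, and let $Z=Y$. In case (b), choose them so that $|s|-|s'|=1/\theta$, and let
\[
Z_{hrt}=(sY_{hrt}-s'Y_{trh})/(|s|+|s'|).
\]
In both cases $|Z|\le1$, and $Z$ has at most $\Delta$ nonzero entries with a given head. On the triples in question, $sZ_{hrt}+s'Z_{trh}=Y_{hrt}/\theta$.

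Draw independent uniform signs $\zeta,\beta_r,\chi_e$, and put $\alpha_e=\Delta^{-1/2}\sum_{r,t}Z_{ert}\beta_r\chi_t$. Consider the random component
\[
e\mapsto\alpha_eu+\zeta\chi_ew,\qquad r\mapsto\zeta\beta_rv .
\]
The terms of its score that are odd in $\zeta$ have mean zero. The remaining terms are $\beta_r(s\alpha_h\chi_t+s'\chi_h\alpha_t)$. On the triples in question, the mean score is therefore $Y_{hrt}/(\theta\sqrt\Delta)$.

Let $\xi\ge1$ be the largest norm of a vector in this component. Every score is at most $\xi^3$ in absolute value. Since $\E\alpha_e^2\le1$, (T3) gives $\|\xi^3\|_{L^\ell}\lesssim1$ for $\ell=\lceil3\Lambda\rceil$.

Average the scores of $m_0$ independent components. By symmetrization and Khintchine's inequality, each average differs from its mean by $\lesssim m_0^{-1/2}$ in $L^\ell$. The same holds for the maximum over the at most $e^{\ell}$ triples. Take $m_0=\lceil C\Lambda^C\theta^2\Delta\rceil$. By Markov's inequality, some outcome has all deviations at most $1/(4\theta\sqrt\Delta)$ and $\sum_l\xi_l^3\lesssim m_0$.

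Multiply all vectors by $c=(\theta\sqrt\Delta/m_0)^{1/3}$. The resulting model has the required accuracy and $\nu_\infty\lesssim c^3m_0=\theta\sqrt\Delta$. In case (a) it has $\Omega_{\mathrm{wd}}\lesssim c^2m_0\lesssim\Delta^{2/3}$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{pr:memo}}

Let $Y$ equal the label on training triples and $0$ elsewhere. Double the scores of the model in Lemma~\ref{lm:memo}, and pad it with zero components. It then has $\hat L=0$ and $\nu_p\lesssim\theta\sqrt\Delta$. A minimizer cannot have a larger penalty. \qed

\subsubsection{Proof of Proposition~\ref{pr:complex}}

Fix a component $l$. Draw $\sigma,\sigma'\in\{\pm1\}^K$ and a sign $\zeta$, and let $\omega=(1+\mathrm i)/\sqrt2$. Define a ComplEx component by
\begin{align*}
e&\mapsto\langle\sigma,e^l\rangle+\zeta\omega\langle\sigma',e^l\rangle,\\
r&\mapsto\zeta\omega K^{-1/2}S(\sigma,r^l,\sigma').
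\end{align*}
Average first over $\zeta$, and use $\mathrm{Re}\,\omega^2=0$. The mean score is
\[
K^{-1/2}\,\E\big[\langle\sigma,h^l\rangle S(\sigma,r^l,\sigma')\langle\sigma',t^l\rangle\big]
=\frac{S(h^l,r^l,t^l)}{\sqrt K}.
\]
Moreover, $\E S(\sigma,r^l,\sigma')^2=\|S(\cdot,r^l,\cdot)\|_F^2\le K\|r^l\|^2$. By (T3), every new modulus is at most $\xi$ times the corresponding old norm, where $\E\xi^3\lesssim1$.

Use one component for each $l$ and each outcome, with its vectors multiplied by $(2^{-2K-1}\sqrt K)^{1/3}$. This reproduces all scores with $\nu_p\lesssim\sqrt KB$. The scores and the penalty scale together and are additive over components. Carath\'eodory's theorem for cones therefore reduces the number of components to $|\cE|^2|\cR|+1$. \qed

\subsection{Theorem~\ref{th:upper}}\label{app:upper}

\subsubsection{Auxiliary Lemma}

\begin{lemma}\label{lm:oracle}
Let $f^*$ be a fixed model with core $S$, at most $m$ components and $\nu_p\le B$, where $B\ge1$. Under the distributional assumption of Proposition~\ref{pr:gen}, train with $\lambda=\epsilon\|S\|/B$ on $n\gg\mu QB^2/\epsilon^4$ examples. Then $\E L\le L(f^*)+2\epsilon$. The same holds with $\lambda=\epsilon/B$ if the core is also optimized subject to $\|S\|\le1$.
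\end{lemma}

\begin{proof}
Let $\hat f$ be a minimizer. Comparison with the zero model gives $\nu_p(\hat f)\le B/\epsilon$. Comparison with $f^*$ gives $\hat L(\hat f)\le\hat L(f^*)+\epsilon$. When the core is optimized, first rescale the core of $f^*$ to norm $1$. Now take expectations and apply Proposition~\ref{pr:gen} with $B/\epsilon$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:upper}}

By Propositions~\ref{pr:memo} and~\ref{pr:complex}, some ComplEx model has the scores of $f$ and $\nu_p\lesssim\theta\sqrt{K\Delta}$. Apply Lemma~\ref{lm:oracle} to it, with $Q=|\cE|+4|\cR|$. \qed

\subsection{Proposition~\ref{pr:key}}\label{app:key}

We first work on the \emph{base graph}, which has one head and one tail of each type. Its facts form the set
\[
\cT=\{(i,A_{ij},j):1\le i,j\le K\}.
\]
Each of the $2K^3$ head--relation--tail triples lies in $\cT$ with probability $1/(2K)$. Let $\kappa$ be the largest number of occurrences of one symbol in a row or column of $A$. By (T2), $\E\kappa\lesssim1$. At most $\kappa$ facts share two prescribed coordinates.

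Number the modes $1,2,3$ in any order, and fix integers $1\le a,b\le2K$. Let $\cG$ consist of the atoms with core $S/\|S\|$, $S\in\cP$, whose vectors in modes $1$ and $2$ have supports of size at most $a$ and $b$.

\subsubsection{Auxiliary Lemmas}

For $x$ in the unit ball of $\R^K$, define the unit vector
\[
\psi(x)=2^{-1/2}\big(1,\,x,\,\sqrt{1-\|x\|^2}\big)\in\R^{K+2}.
\]
Write $e_0,\dots,e_{K+1}$ for the standard basis, and identify $\R^K$ with the span of $e_1,\dots,e_K$.

\begin{lemma}\label{lm:encode}
Let $\|S\|\le1$ and let $k_1,k_2,k_3$ be positive integers. There is a symmetric matrix $O$ with the following property. For all $x_1,x_2,x_3$ in the unit ball, the vector $\Psi=\bigotimes_{i=1}^3\psi(x_i)^{\otimes k_i}$ satisfies
\[
\big\|O\Psi-\tfrac14S(x_1,x_2,x_3)\Psi\big\|^2\le\frac5{\min_ik_i}+\frac{2K}{k_1k_2}.
\]
\end{lemma}

\begin{proof}
Let $W=V+V^\top$, where
\[
V=\sum\nolimits_{i,j,k=1}^KS_{ijk}\,(e_0\otimes e_0\otimes e_k)(e_i\otimes e_j\otimes e_0)^\top .
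\]
For $\Phi=\psi(x_1)\otimes\psi(x_2)\otimes\psi(x_3)$ we have
\[
2^{3/2}\,W\Phi=e_0\otimes e_0\otimes S(x_1,x_2,\cdot)+S(\cdot,\cdot,x_3)\otimes e_0 .
\]
In particular, $\langle\Phi,W\Phi\rangle=S(x_1,x_2,x_3)/4$.

For $J\subseteq\{1,2,3\}$, obtain $w_J$ from $W\Phi$ by projecting factor $i$ onto $\psi(x_i)^\perp$ if $i\in J$, and onto $\psi(x_i)$ otherwise. Then $W\Phi=\sum_Jw_J$ and $w_\emptyset=\frac14S(x_1,x_2,x_3)\Phi$.

The vector $S(x_1,x_2,\cdot)$ has norm at most $1$. The matrix $S(\cdot,\cdot,x_3)$ has spectral norm at most $1$, and hence Frobenius norm at most $\sqrt K$. It follows that $\|w_J\|^2\le K$ for every $J$. If $J$ omits $1$ or $2$, then this matrix is contracted with a unit vector, and $\|w_J\|^2\le1$.

Let $O$ be the average of the $k_1k_2k_3$ copies of $W$ that act on one factor from each group. Expand $O\Psi$ using the vectors $w_J$. A term is determined by $J$ and by the factors chosen in the groups belonging to $J$. Distinct terms are orthogonal, and each has coefficient $1/\prod_{i\in J}k_i$. The squared norm in the lemma therefore equals
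\[
\sum\nolimits_{J\ne\emptyset}\|w_J\|^2\Big/\prod\nolimits_{i\in J}k_i .
\]
Five nonempty sets omit $1$ or $2$, and two sets contain both.
\end{proof}

\begin{lemma}\label{lm:heavy}
Suppose that $ab>K$ and $\sqrt{K/(ab)}\le\tau\le1$. Then
\begin{multline*}
\E\sup_{g\in\cG}\Big[\#\{s\in\cT:|g(s)|\ge\tau\}\\
-\frac2K\,\#\{s:|g(s)|>\tau/2\}\Big]\lesssim\frac{\sqrt{Kab}}\tau ,
\end{multline*}
where the second count is over all $2K^3$ triples.
\end{lemma}

\begin{proof}
Put $T=10^5\sqrt{Kab}/\tau$, and apply Lemma~\ref{lm:encode} with
\[
k_1=\lceil T/a\rceil,\quad k_2=\lceil T/b\rceil,\quad k_3=\lceil T/(2K)\rceil .
\]
We have $k_i\ge T/(2K)\ge10^5/(2\tau^2)$ and $k_1k_2\ge10^{10}K/\tau^2$. The bound in that lemma is thus at most $\tau^2/2560$.

Let $\Pi$ project onto the eigenspaces of $O$ whose eigenvalues have absolute value at least $3\tau/16$. Apply Chebyshev's inequality, at distance $\tau/16$, to the spectral measure of $\Psi$. It shows that $\langle\Psi,\Pi\Psi\rangle\ge0.9$ if $|S(x_1,x_2,x_3)|\ge\tau$, and that $\langle\Psi,\Pi\Psi\rangle\le0.1$ if $|S(x_1,x_2,x_3)|\le\tau/2$.

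Now take $R=O(\log K)$ copies of $\Psi$. Sum the $R$-fold tensor products of $\Pi$ and $I-\Pi$ in which $\Pi$ occurs more than $R/2$ times. This sum is again a projection. By Hoeffding's inequality, it replaces the constants $0.9$ and $0.1$ by $1-K^{-2}$ and $K^{-2}$.

Fix a core in $\cP$ and two supports of sizes at most $a$ and $b$. Form a tensor product of copies of $\R^{K+2}$. It has $Rk_1$ factors for each index in the first support, $Rk_2$ for each index in the second, and $Rk_3$ for each index of mode $3$. There are at most $6RT$ factors in all. Let $\mathcal H$ be the direct sum of these spaces over the at most $e^K2^{4K}$ choices. Then
\[
\log\dim\mathcal H\lesssim K+T\lesssim\sqrt{Kab}/\tau .
\]

For a triple $s$, define a projection $M_s$ on $\mathcal H$. On each summand, it applies the majority projection to the factors belonging to the three coordinates of $s$. It is zero on a summand whose supports miss $s$. Every $g\in\cG$ is encoded by a unit product vector $\Psi_g$ in one summand, and
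\begin{align*}
\langle\Psi_g,M_s\Psi_g\rangle&\ge1/2 &&\text{if }|g(s)|\ge\tau,\\
\langle\Psi_g,M_s\Psi_g\rangle&\le K^{-2} &&\text{if }|g(s)|\le\tau/2 .
\end{align*}
The projections $M_s$ depend neither on $g$ nor on $A$.

The $K^2$ matrices $X_{ij}=M_{(i,A_{ij},j)}$ are independent projections. Hence
\[
\log\E e^{X_{ij}}=\log\big(I+(e-1)\E X_{ij}\big)\preceq2\,\E X_{ij}.
\]
Put
\[
H=\sum\nolimits_{i,j}(X_{ij}-2\,\E X_{ij})=\sum\nolimits_{s\in\cT}M_s-\frac1K\sum\nolimits_sM_s .
\]
Apply (T5), including $-2\sum\E X_{ij}$ as one deterministic summand. Since the trace exponential is monotone, $\E\operatorname{tr}e^H\le\dim\mathcal H$. Jensen's inequality gives $\E\lambda_{\max}(H)\le\log\dim\mathcal H$. Evaluating $H$ at $\Psi_g$ shows that the bracket in the lemma is at most $2\lambda_{\max}(H)+4$ for every $g$.
\end{proof}

\begin{lemma}\label{lm:atom}
$\E_{A,\sigma}\sup_{g\in\cG}\sum_{s\in\cT}\sigma_sg(s)\lesssim\sqrt{Kab}$.
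\end{lemma}

\begin{proof}
An atom is nonzero on at most $\kappa ab$ facts. This settles the case $ab\le K$, so assume $ab>K$.

\emph{Splitting by rank.} In each mode, arrange the vectors as the rows of a matrix $X$. Split its singular value decomposition according to the positions $[2^j,2^{j+1})$ of the singular values in decreasing order. Each piece is obtained by projecting the rows, so its rows stay in the unit ball and its support does not grow. The $j$-th piece has rank at most $2^j$ and squared spectral norm at most $\|X\|_F^2/2^j$. The three matrices have squared Frobenius norms at most $a$, $b$ and $2K$.

Choose one piece from each mode, and let $q$ be the largest of the three numbers $2^j$. Sum the squares of the resulting atom first over a mode that attains $q$, and then over the other two. This gives
\begin{equation}\label{eq:energy}
\sum\nolimits_sg(s)^2\le2Kab/q .
\end{equation}
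There are $O(\log^3K)$ choices of pieces. It therefore suffices to treat the class $\cG_q\subseteq\cG$ of atoms that satisfy~\eqref{eq:energy} and have three matrices of rank at most $q$. Put
\[
v=ab/q,\qquad\tau_0=q^{-1}\sqrt{ab/K},\qquad\tau_1=\sqrt{K/(ab)},
\]
and let $\bar g$ be $g$ clipped to $[-\tau_0,\tau_0]$.

\emph{Light entries.} Each of the three matrices is a product of two matrices with at most $3Kq$ entries in total, all in $[-1,1]$. Also $\log|\cP|\le K$. Thus $\cG_q$ contains a $K^{-2}$-net in the supremum norm whose cardinality has logarithm $\lesssim Kq$. Passing to the net changes the sum by at most $1$. By~\eqref{eq:energy}, each sum $\sum_{\cT}\sigma_s\bar g(s)$ has variance at most $v$. So (T2) gives
\[
\E\sup_{\cG_q}\sum\nolimits_{s\in\cT}\sigma_s\bar g(s)\lesssim\sqrt{vKq}+\tau_0Kq=2\sqrt{Kab}.
\]

\emph{Heavy entries.} Let $\tau$ range over the $O(\log K)$ numbers $2^j\max(\tau_0,\tau_1)\le1$ with $j\ge0$. Pointwise,
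\[
|g-\bar g|\le\tau_1\mathbf 1[g\ne0]+\sum\nolimits_\tau2\tau\,\mathbf 1[|g|\ge\tau].
\]
The first term contributes at most $\tau_1\kappa ab=\kappa\sqrt{Kab}$ to the sum over $\cT$. By~\eqref{eq:energy}, the term subtracted in Lemma~\ref{lm:heavy} is at most $16v/\tau^2$. The expected supremum of the contribution of each $\tau$ is therefore
\[
\lesssim v/\tau+\sqrt{Kab}\le v/\tau_0+\sqrt{Kab}=2\sqrt{Kab}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Proposition~\ref{pr:key}}

On the base graph, $|\cE|=|\cR|=2K$. An atom in Lemma~\ref{lm:flat} with support bounds $a\le b\le c$ carries the factor $2K/(abc)^{1/3}\le2K/\sqrt{ab}$. Lemma~\ref{lm:atom} therefore gives
\begin{equation}\label{eq:rad}
\E\sup_{\nu_3\le B}\frac1{K^2}\sum_{s\in\cT}\sigma_sf(s)\lesssim\frac B{\sqrt K}.
\end{equation}

For a function $F$ on triples, put
\[
\Gamma(F)=\frac1{K^2}\sum_{i,j}\Big(F(i,A_{ij},j)-\frac1{2K}\sum_rF(i,r,j)\Big).
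\]
Let $f_c(i,r,j)=f(i,r,j+c)$, with addition modulo $K$. This is a model with the same core and penalty as $f$. Then
\begin{align*}
D_1(f)&=\tfrac{2K}{2K-1}\,\Gamma(\phi(f)),\\
D_2(f)&=\tfrac1K\sum\nolimits_{c=1}^K\Gamma(\phi(f-f_c)).
\end{align*}
In the second identity, the subtracted averages cancel because $\phi$ is odd. Each $\Gamma$ is an average of independent centered terms. By symmetrization and contraction, its expected supremum is at most four times the left side of~\eqref{eq:rad}. Let $U(z)\ge0$ be the supremum of $D_k$ over base models with a core in $\cP$ and $\nu_3\le z$. We have shown that $\E U(z)\lesssim z/\sqrt K$.

For general $N$, choose one head and one tail of each type independently and uniformly. Let $f'$ be the restriction of $f$ to these entities. Averaging over this choice gives
\[
D_k(f)=\E D_k(f'),\qquad \E\,\nu_3(f')=\nu_3(f)\le B .
\]
In $D_2$, two tails of the same type contribute zero on both sides, by oddness. Also $\nu_3(f')\le NB$ always. Put
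\[
U^*=\sum\nolimits_{j=0}^{\lceil\log_2N\rceil}2^{-j}U(2^jB).
\]
Then $U(z)\le(1+2z/B)U^*$ for $z\le NB$. Hence $D_k(f)\le3U^*$ for every $f$ in the class, and $\E_AU^*\lesssim B/\sqrt K$. \qed

\subsection{Theorem~\ref{th:lower} and Corollary~\ref{co:search}}\label{app:lower}

\subsubsection{Auxiliary Lemma}

\begin{lemma}\label{lm:norm}
$\E\|S_A\|\lesssim1$.
\end{lemma}

\begin{proof}
Sorting coordinates writes a unit vector as $\sum_j2^{-j/2}x_j$, where $\|x_j\|_\infty\le1$ and $x_j$ has at most $2^j\le K$ nonzero entries. By multilinearity, it suffices to consider three vectors with entries in $\{0,\pm1\}$ and support bounds $a\le b\le c$. We show that the expected maximum of $|S_A|$ over such vectors is $\lesssim\sqrt{abc}$.

Each value of $S_A$ is a sum of independent centered terms bounded by $1$, with total variance at most $abc/K$. The logarithm of the number of choices is $\lesssim c$. So (T2) gives the bound $\lesssim\sqrt{abc}+c$. Each value is also at most $2\kappa ab$ in absolute value, and $\min(c,ab)\le\sqrt{abc}$.
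\end{proof}

\subsubsection{Proof of Theorem~\ref{th:lower}}

We apply Markov's inequality to a constant number of nonnegative variables, allowing a factor $O(\log N)$ for each. In particular, we may assume that $\kappa$ and $\|S_A\|$ are at most $C\log^CN$.

(i) The distribution $\cD_A$ is $4\kappa$-spread, and $Q=2N+2K^3\le4N$. We define a model with two components. The first maps each entity of type $i$ to $e_i$, and the relation $r$ to $2\sign(r)e_{|r|}$. It scores $2$ on facts and at most $0$ on non-facts. The second maps every entity to $e_1$ and every relation to $-\sign(A_{11})e_{|A_{11}|}$. It always scores $-1$. This model has loss $0$ and $\Omega_p=11$. Lemma~\ref{lm:oracle} with $B=11\|S_A\|$ gives $\E L\le2\epsilon$.

A uniform fact has $f<1/2$ with probability at most $4L$. A uniform non-fact has $f>-1/2$ with probability at most $4L$. The corrupted triple $(h,r,t')$ has point masses at most $\kappa/(KN^2)$. It is therefore a fact with probability at most $\kappa/K$. On non-facts, its law is at most $2\kappa$ times their uniform law. Thus
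\begin{equation}\label{eq:auc}
1-\AUC_1\le12\kappa L+\kappa/K .
\end{equation}

(ii) Heads and tails are disjoint, so $\theta=1$. By Proposition~\ref{pr:memo}, all the trained models have $\nu_3\le B$ for one deterministic $B\lesssim\sqrt\Delta$. With $\phi(z)=z$ we have
\[
L(f)\ge1-\E[yf]=1-D_1(f)/2 .
\]
With $\phi(z)=\max(-\gamma,\min(z,\gamma))$ we have $D_2(f)\ge\gamma(2\AUC_\gamma(f)-1)$. Apply Proposition~\ref{pr:key} and Markov's inequality to the two suprema. They are nonnegative because the class contains the zero model. \qed

\subsubsection{Proof of Corollary~\ref{co:search}}

(a) Fix the random seed of the algorithm. Let $\cP$ be the set of cores it proposes when every answer is $0$. This pool does not depend on $A$. On the event in Theorem~\ref{th:lower}(ii), all its members have $1-L<\eta$. By induction, every actual answer is $0$ and every proposal lies in $\cP$.

(b) By Propositions~\ref{pr:memo} and~\ref{pr:complex}, each such trained model has the scores of a ComplEx model with $\nu_3\lesssim\sqrt{k\Delta}$. Repeat the proof of (ii) with this bound and with ComplEx as the only member of the pool.

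(c) Repeat the proof of (i), using the last statement of Lemma~\ref{lm:oracle} with $B=11C\log^CN$. \qed

\subsection{Proposition~\ref{pr:var}}\label{app:var}

(a) We may assume $d\le K$. On the base graph, the differences $f(i,r,j)-f(i,r,j')$ for a fixed core are $2K^4$ cubic polynomials in at most $4Kd$ variables. Any $s$ cubic polynomials in $v\le s$ variables have at most $(Cs/v)^v$ sign patterns, zeros included~\cite{pollack}. The logarithm of the number of patterns over the whole pool is thus $\lesssim Kd$.

Define $D_2$ with $\phi=\sign$. For each pattern, it is an average of $K^2$ independent bounded centered terms, as in Appendix~\ref{app:key}. By (T2), $\E\sup D_2\lesssim\sqrt{d/K}$. Restricting to one entity of each type preserves the dimension, so this bound holds for every $N$. Finally, $2\Pr[f(h,r,t)>f(h,r,t')]-1\le D_2$. Apply Markov's inequality.

(b) The new distribution is still $4\kappa$-spread. The proof of $\E L\le2\epsilon$ for $S_A$ is therefore unchanged, and each of the two error rates is at most $L/\pi$.

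By (T2) and Markov's inequality, we may assume that the positive examples have degree $\lesssim\Delta$. Apply Lemma~\ref{lm:memo}(a) to their indicator function, obtaining a model $f_0$. Heads and tails are disjoint, so one further component adds any constant to all scores of facts and non-facts. The model $4f_0-2$ has zero training loss and $\nu_\infty\lesssim\sqrt\Delta$. Every trained model therefore has $\nu_3\lesssim\sqrt\Delta$.

By Proposition~\ref{pr:gen} and Markov's inequality, $L-\hat L\lesssim\sqrt{\Delta N/n}=\sqrt{\pi+N/n}$ for all these models. With $\phi(z)=(1+z)_+$,
\[
\Pr\nolimits_{\mathrm{fact}}[f\ge0]\le\E_{\mathrm{fact}}\,\phi(f)\le2L(f)+D_1(f).
\]
Proposition~\ref{pr:key} and Markov's inequality bound the last term.

(c) Suppose that $\Omega_{\mathrm{wd}}\le w$. Obtain $\tilde f$ from $f$ by setting to zero every embedding with squared norm above $w/\epsilon$. This affects at most an $\epsilon$ fraction of the entities and of the relations, so it changes $\AUC_\gamma$ and $\AUC_1$ by $O(\kappa\epsilon)$. Since $\sum_l\|e^l\|^3\le\|e\|^3$, we have $\Omega_3(\tilde f)\le2(w/\epsilon)^{3/2}$.

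For a core in $\cP$, normalized to $\|S\|=1$, comparison with Lemma~\ref{lm:memo}(a) allows $w\lesssim\Delta^{2/3}$. Thus $\nu_3(\tilde f)\lesssim\Delta/\epsilon^{3/2}$, and Proposition~\ref{pr:key} gives the second claim.

For $S_A$, the two-component model has loss $0$ and $\Omega_{\mathrm{wd}}=7$. A trained model therefore has $\Omega_{\mathrm{wd}}\le7$ and $\hat L\le7\epsilon$. Consider the ramp loss $\min(1,(1-yf)_+)$. Apply (T2) over all possible affected sets. The expected fraction of training examples that contain an affected entity or relation is then $\lesssim\epsilon$. So $\tilde f$ has expected training ramp loss $\lesssim\epsilon$. Proposition~\ref{pr:gen}, with $p=3$ and $B\lesssim\epsilon^{-3/2}$, gives the same bound for its test ramp loss. Inequality~\eqref{eq:auc} holds for the ramp loss with the same proof. Applying it to $\tilde f$ gives the first claim. \qed

\end{document}
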